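# Testing for parameter change when outliers have memory: the detection boundary at small contamination rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study asks how far robust tests for parameter change, such as the density power divergence (DPD) test of Song and Kang (2019), can be improved. Each observation is replaced with probability $\epsilon$ by a time-invariant rule that is told neither the current parameter nor the change-point. The rule may use past observations, but its memory is erased with probability $1/m$ at each step. For small $\epsilon$ and independent observations from a smooth parametric family with exponentially integrable scores, we find the detection boundary up to a factor $1+O(\sqrt\epsilon)$. For a shift $h$ in the mean of $N(\theta,1)$, it is $h^2+8/m=2\pi\epsilon^2$. Below the boundary, a rule tailored to the two parameter values makes the data exactly i.i.d. with the same law at both values, and no test is consistent. Above it, a CUSUM test of indicators works against every rule. For this normal model and $\epsilon\to0$, root-$n$ detection is possible up to $m\epsilon^2=4/\pi$, whereas the DPD test reaches only $2e\alpha/(1+\alpha)^3<0.81$. The lower bound extends to proportional volatility changes in Gaussian GARCH models with positive first-lag coefficients.

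## 1 Introduction

Outliers and structural breaks often occur in the same data set, and several procedures have been designed to tell them apart; see, for example, Fearnhead and Rigaill (2019). Song and Kang (2019) proposed a CUSUM test based on the DPD of Basu et al. (1998) and derived its null limit for clean data. In their simulations with independent observations, a fixed proportion of outliers hardly reduces its power. These outliers depend on the current observation, through a rule that is the same before and after the change.

The known lower bounds point in the opposite direction. Two laws within total variation distance $\epsilon/(1-\epsilon)$ can be made identical by $\epsilon$-contamination (Huber, 1965; Chen et al., 2018). Li and Yu (2021) and Tang et al. (2026) obtained bounds of this kind for offline and online change detection, and Vallinayagam et al. (2026) studied the sample complexity of robust binary testing. In these works the contamination may vary with time or with the hypothesis. Their bounds therefore do not apply when one rule generates the outliers throughout.

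This paper determines what any test can achieve against one such rule. As in the replacement model of Martin and Yohai (1986), the outliers may depend on the clean series, and we measure this dependence by a mean memory length $m$. Let $D$ and $K$ be the total variation distance and the Kullback–Leibler divergence between the post-change and pre-change laws. For regular families and small $\epsilon$, the problem is governed by

$$\Delta=D-\epsilon\Big(1+\frac4{mK}\Big)^{-1/2}.\tag{1}$$

Apart from a band $|\Delta|=O(\sqrt\epsilon D)$, the change can be detected consistently if and only if $\Delta>0$. For $m=1$, arbitrarily small changes are detectable. As $m\to\infty$, we recover the classical boundary $D\approx\epsilon$. The transition occurs when $m$ is of order $\epsilon^{-2}$, whatever the sample size. To our knowledge, neither the transition nor its constant has been found before. Hellman and Cover (1970) and Managoli and Prabhakaran (2026) also study memory constraints, but place them on the statistician.

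The main step is the lower bound. We construct a rule whose memory is a single number, which equals its own log likelihood ratio and is independent of everything released so far. This independence property is modelled on Burke's (1956) output theorem for queues; a similar invariance was used for smart-meter privacy by Li et al. (2018). A nearly Laplace law for the memory gives the sharp constant, and Blackwell's (1953) theorem lets us maintain that law despite the erasures.

Section 2 gives the boundary for independent observations and Section 3 treats GARCH models. Section 4 compares the DPD test with the boundary, and Section 5 concludes. All proofs are in the Appendix.

## 2 Detection boundary for parameter change

Let $\{f_\theta:\theta\in\Theta\subset\mathbb R^d\}$ be positive densities with respect to a $\sigma$-finite measure on a Euclidean space. We assume the following.

**A1.** $\Theta$ is compact and convex, and distinct parameters give distinct laws.

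**A2.** $\log f_\theta(x)$ is twice continuously differentiable in $\theta$. The norms of its first two derivatives are at most $B(x)$, where $\sup_\theta E_\theta e^{a_0B(X)}<\infty$ for some $a_0>0$.

**A3.** The eigenvalues of the Fisher information are bounded away from zero on $\Theta$.

These conditions hold for the normal family with mean and log variance in a compact rectangle.

Let $X_t$, $t\in\mathbb Z$, be independent clean observations. Let $p_t\sim\mathrm{Bernoulli}(\epsilon)$, $b_t\sim\mathrm{Bernoulli}(1/m)$ and uniform variables $U_t$ be independent of each other and of $\{X_t\}$. An **$(\epsilon,m)$-mechanism** consists of a measurable state space with a blank state $*$ and a measurable map $F$. It operates by

$$S_t^-=\begin{cases}S_{t-1},&b_t=0,\\ *,&b_t=1,\end{cases}\qquad (W_t,S_t)=F(S_t^-,X_t,p_t,U_t),\qquad Y_t=\begin{cases}X_t,&p_t=0,\\ W_t,&p_t=1.\end{cases}$$

Since erasures occur arbitrarily far in the past, this defines $Y_t$ for all $t$. The i.i.d. simulation design of Song and Kang (2019) is the case $m=1$, with $W_t-X_t$ a constant multiple of $\mathrm{sign}(X_t)$.

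We observe $Y_1,\dots,Y_n$ and test

$$H_0:\ X_t\sim f_{\theta_0}\text{ for all }t\qquad\text{vs.}\qquad H_1:\ X_t\sim f_{\theta_0}\text{ for }t\le k,\quad X_t\sim f_{\theta_1}\text{ for }t>k,$$

where $\theta_1\ne\theta_0$ and $1\le k<n$. Let $\mathbb P_0$ and $\mathbb P_1$ be the two laws of the data. Write $f_i=f_{\theta_i}$ and

$$\ell=\log(f_1/f_0),\qquad D=\tfrac12\int|f_1-f_0|,\qquad K=\int\ell f_1,$$

and define $\Delta$ by (1). Our first main result is the lower bound.

**Theorem 1.** *Suppose that **A1**–**A3** hold. There are $\epsilon_0,C_0>0$, depending only on the family, such that the following hold for all $0<\epsilon\le\epsilon_0$, $m\ge1$ and $\theta_0\ne\theta_1$.*

*(i) If $\Delta\le-2C_0\sqrt\epsilon D$, there are an $(\epsilon,m)$-mechanism and a density $g$ such that $\{Y_t\}$ is i.i.d. with density $g$ both when the parameter is constantly $\theta_0$ and when it is constantly $\theta_1$. Moreover, for all $n$ and $k$,*

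$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le(1+C_0\sqrt\epsilon)\,D/\epsilon<1.\tag{2}$$

*(ii) If $D\le\epsilon/4$, there is an $(\epsilon,m)$-mechanism such that, for all $n$ and $k$,*

$$1+\chi^2(\mathbb P_1\|\mathbb P_0)\le\exp\big\{C_0D^2/\epsilon^2+C_0n(\Delta_++\sqrt\epsilon D)^2\big\}.$$

The mechanisms depend on the pair $(\theta_0,\theta_1)$, but not on $n$, $k$ or the hypothesis. Inequality (2) bounds the power minus the size of every test, even one that knows the mechanism, both parameters and $k$.

For the converse, let $\mathcal A$ be a finite class of measurable sets and put

$$V_n=\max_{A\in\mathcal A}\ \max_{1\le j\le n}\frac1{\sqrt n}\Big|\sum_{t=1}^j1_A(Y_t)-\frac jn\sum_{t=1}^n1_A(Y_t)\Big|.$$

We say that $\mathcal A$ is *$\eta$-separating* for $(\theta_0,\theta_1)$ if $\int_A(f_1-f_0)\ge(1-\eta)D$ for some $A\in\mathcal A$. The use of such classes goes back to Yatracos (1985). For a given pair, the single set $\{f_1>f_0\}$ is $0$-separating.

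**Theorem 2.** *Suppose that **A1**–**A3** hold. Let $a\in(0,1)$, $\lambda\ge m\epsilon^2$ and $\tau=k/n$, and reject $H_0$ when $V_n>c_a:=10\sqrt{|\mathcal A|(1+\lambda)/a}$. Under every $(\epsilon,m)$-mechanism, the size is at most $a$. The power is at least $1-a$ if $\mathcal A$ is $\eta$-separating and*

$$\sqrt n\,\tau(1-\tau)\{\Delta-(\eta+C\epsilon)D\}>2c_a,$$

*where $C$ depends only on the family. For each $\eta>0$, there is one finite class that is $\eta$-separating for all pairs in $\Theta$.*

**Remark 1.** The two theorems locate the boundary at $\Delta=0$, with error $O(\sqrt\epsilon D)$. They also give the cost of approaching it. Take a given pair with $D\le\epsilon/4$ and $\Delta\ge\sqrt\epsilon D$, and let $\tau=1/2$, with $\epsilon$ small and $m\epsilon^2$ bounded. The two error probabilities of any test sum to at least $1/\{2(1+\chi^2)\}$. Hence the sample size needed for a small fixed error is of exact order $\Delta^{-2}$.

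**Remark 2.** As $\theta_1\to\theta_0$ in a direction $v$, Lemma 1 below gives

$$\frac\Delta D\longrightarrow1-\sqrt{\frac{m\epsilon^2}{\lambda^*}},\qquad\lambda^*=\frac{2\,(E_{\theta_0}|v'\partial_\theta\log f_{\theta_0}|)^2}{E_{\theta_0}(v'\partial_\theta\log f_{\theta_0})^2}\le2.$$

Fix $m\epsilon^2$ and let $\epsilon$ be small. If $m\epsilon^2>\lambda^*$, then by (2) every test has trivial worst-case limiting power against changes that shrink in this direction, however slowly they shrink.

If $m\epsilon^2<\inf_{\theta_0,v}\lambda^*$, then $\Delta/D$ is bounded below by a positive constant over all pairs. Indeed, $\Delta/D\ge1/2$ when $D\ge2\epsilon$, and otherwise $4D^2/K=\lambda^*+O(\epsilon)$. Theorem 2 with $\lambda=2$ then gives detection at the clean-data rate $n^{-1/2}$, without knowledge of the pair or the mechanism.

For $N(\theta,1)$ and $N(0,e^\theta)$, with $h=|\theta_1-\theta_0|$, the leading-order values are as follows.

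| Change in | $D$ | $K$ | Boundary | $\lambda^*$ |
|---|---|---|---|---|
| mean | $h/\sqrt{2\pi}$ | $h^2/2$ | $h^2+8/m=2\pi\epsilon^2$ | $4/\pi$ |
| log variance | $h/\sqrt{2\pi e}$ | $h^2/4$ | $h^2+16/m=2\pi e\,\epsilon^2$ | $8/(\pi e)$ |

**Remark 3.** The lower bound also applies to rules with a moving window. Compute $W_t$ by restarting the mechanism from $*$ at time $t-L+1$. This alters the sample with probability at most $n\epsilon(1-1/m)^L$. A window of length $L\ge m\log n$ therefore increases the bound in (2) by at most $2\epsilon$.

## 3 Detection boundary for GARCH models

Consider a GARCH$(p,q)$ model in which the recorded returns, outliers included, drive the volatility:

$$X_t=\sigma_t\xi_t,\qquad\sigma_t^2=\omega+\sum_{i=1}^p\alpha_iY_{t-i}^2+\sum_{j=1}^q\beta_j\sigma_{t-j}^2,\qquad t\ge1.$$

The $\xi_t$ are i.i.d. $N(0,1)$, the initial values are fixed, all coefficients are nonnegative, and $\omega,\alpha_1,\beta_1>0$. Under $H_1$, the vector $(\omega,\alpha_1,\dots,\alpha_p)$ is multiplied by $e^h$ for $t>k$, where $k\ge q$.

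Let $v_t^2$ be computed from the recorded returns by the recursion with no change. An $(\epsilon,m)$-mechanism receives $X_t/v_t$ and releases $z_t$, and we record $Y_t=v_tz_t$. Its inputs before time 1 are i.i.d. $N(0,1)$. Thus the outliers propagate as innovation outliers do, but they are computed from the returns and one fixed volatility filter, with no access to the true innovations.

**Theorem 3.** *Let $\epsilon\le1/2$ and $|h|\le1$. Compare the law of $(z_1,\dots,z_n)$ with that of the data in Section 2, for the same mechanism and $f_0=N(0,1)$, $f_1=N(0,e^h)$. The laws are equal under $H_0$. Under $H_1$, their total variation distance is at most $C|h|$, where $C$ depends only on the pre-change GARCH coefficients.*

*Consequently, if $\epsilon$ is small enough and this pair satisfies the condition of Theorem 1(i), then some mechanism gives, for all $n$ and $k\ge q$,*

$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le(1+C_0\sqrt\epsilon)D/\epsilon+C|h|<1.$$

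**Remark 4.** When the pre-change coefficients and initial values are known, Theorem 2 applies to $\{z_t\}$ with a loss of at most $C|h|$ in power. In this sense the boundary $h^2+16/m=2\pi e\,\epsilon^2$ is also sharp for GARCH models.

## 4 Comparison with the DP divergence based test

Take $f_\theta=N(\theta,1)$ and $\Theta=[-1,1]$, and put $\psi(x)=xe^{-\alpha x^2/2}$ for $\alpha>0$. The minimum DPD estimator $\hat\theta$ maximizes $\sum_te^{-\alpha(Y_t-\theta)^2/2}$. With its estimated variance, the statistic of Song and Kang (2019) is

$$T_n^\alpha=\max_{1\le j\le n}\Big\{\sum_{t=1}^j\psi(Y_t-\hat\theta)\Big\}^2\Big/\sum_{t=1}^n\psi^2(Y_t-\hat\theta).$$

Let $\gamma_\alpha=(1+\alpha)^{3/2}/\sqrt{e\alpha}$, which is the gross-error sensitivity of $\hat\theta$ in the sense of Hampel (1974).

**Theorem 4.** *Let $\theta_0=-h/2$, $\theta_1=h/2$ and $k=[n\tau]$ with $\tau\in(0,1)$. For each $\alpha>0$ and $\eta\in(0,1)$ there is $\epsilon_1>0$ such that the following hold as $n\to\infty$, for fixed $m$ and fixed $\epsilon,h\in(0,\epsilon_1]$.*

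*(i) If $h^2+8/m\le(1-\eta)4\gamma_\alpha^2\epsilon^2$, then under some $(\epsilon,m)$-mechanism $T_n^\alpha$ has the same limit law under $H_0$ and $H_1$. For every positive critical value, its limiting power equals its limiting size.*

*(ii) If $h^2+8/m\ge(1+\eta)4\gamma_\alpha^2\epsilon^2$, then under every $(\epsilon,m)$-mechanism $T_n^\alpha=O_P(1)$ under $H_0$, and $T_n^\alpha\to\infty$ in probability under $H_1$.*

The DPD test thus detects arbitrarily small shifts up to $m\epsilon^2=\lambda_\alpha:=2e\alpha/(1+\alpha)^3$. The table compares this with the optimal value $\lambda^*=4/\pi\approx1.273$.

| $\alpha$ | 0.1 | 0.2 | 0.3 | 0.5 | 1 |
|---|---|---|---|---|---|
| $\lambda_\alpha$ | 0.408 | 0.629 | 0.742 | 0.805 | 0.680 |
| $\lambda^*/\lambda_\alpha$ | 3.12 | 2.02 | 1.72 | 1.58 | 1.87 |

For the range $\alpha\in[0.1,0.3]$ recommended by Song and Kang, the tolerated memory can be increased by a factor of about 1.7 to 3.1, and no test can increase it further. The smallest factor over all $\alpha$ is $27/(2\pi e)$, at $\alpha=1/2$.

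## 5 Concluding remark

In regular parametric models with a small contamination rate, time-invariant outliers permit root-$n$ change detection when their memory is below an explicit multiple of $\epsilon^{-2}$. Beyond that multiple, they can hide small changes from every test. Our constants concern geometric erasure and small $\epsilon$. We have not determined the exact boundary for a window of fixed length, or for GARCH changes that are not proportional.

## 6 Appendix

Here $E_i$ denotes expectation when the parameter is constantly $\theta_i$, and $\rho=1-1/m$. Unless stated otherwise, $h=\|\theta_1-\theta_0\|$, and the constants $c,C$ and those in $O(\cdot)$ depend only on the family.

**Lemma 1.** *Suppose that **A1**–**A3** hold. Then $D\asymp h$. Put $s=(\theta_1-\theta_0)'\partial_\theta\log f_{\theta_0}$. For small $h$, we have $|\ell-s|\le h^2B$, $K\asymp h^2$ and*

$$E_0\ell=O(h^2),\quad E_0|\ell|=2D+O(h^2),\quad E_0\ell^2=2K+O(h^3),\quad\mathrm{Var}_1\ell=2K+O(h^3).$$

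*For each $\eta>0$, some finite class is $\eta$-separating for all pairs.*

**Proof.** Taylor's theorem gives $|\ell|\le hB$ and $|\ell-s|\le h^2B$. For small $h$, **A3** then gives $E_0\ell^2\asymp h^2$, and $E_0|\ell|\ge(E_0\ell^2)^2/E_0|\ell|^3\ge ch$. The expansions follow by expanding $e^\ell$ in

$$E_0e^\ell=1,\quad2D=E_0|e^\ell-1|,\quad K=E_0(\ell e^\ell-e^\ell+1),\quad E_1\ell^2=E_0\ell^2e^\ell,$$

with the remainders controlled by **A2**. Hence $D\asymp h$ for small $h$, and **A1** extends this to all pairs.

The functions $u=(f_1-f_0)/(2D)$ form a relatively compact subset of $L^1$. To see this, pass to a subsequence along which $\theta_0$, $\theta_1$ and $(\theta_1-\theta_0)/h$ converge. If the first two limits differ, $u$ converges by $L^1$-continuity of $f_\theta$. If they coincide, use $(f_1-f_0)/h=sf_0/h+O(h)$ in $L^1$. The right side converges because $\|\partial_\theta^2f_\theta\|\le C(B+B^2)f_\theta$ makes $\partial_\theta f_\theta$ Lipschitz in $L^1$. Its limit is nonzero because $D\asymp h$.

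Take a finite $\eta$-net $\{u_j\}$ of this set, and let $A_j=\{u_j>0\}$. If $\|u-u_j\|_1\le\eta$, then $\int_{A_j}u\ge1/2-\eta/2$, since $u-u_j$ integrates to zero. $\square$

We now define the law of the memory. For $\kappa>1/2$ and $\delta>0$, put $\varphi(r)=(\kappa^2r^2+\delta^2)^{1/2}$. Then

$$\kappa|r|\le\varphi(r)\le\kappa|r|+\delta,\qquad|\varphi'|\le\kappa,\qquad0\le\varphi''\le\kappa^2/\delta.\tag{3}$$

Let $\bar\pi\propto e^{-\varphi}$ be normalized by $\int\cosh(r/2)\bar\pi(r)\,dr=1$. Then $\pi_0=e^{-r/2}\bar\pi$ and $\pi_1=e^{r/2}\bar\pi$ are probability densities. For independent $R\sim\pi_i$ and $X\sim f_i$, let $\pi_i'$ be the law of $S=R+\ell(X)$. With $\bar f=\sqrt{f_0f_1}$, define

$$Z^+=\int e^{\kappa|\ell|}\bar f,\qquad Z^-=\int\bar f-\kappa\Big|\int\ell\bar f\Big|-\frac{\kappa^2}{2\delta}\int\ell^2\bar f,\qquad J=\frac12\int\ell^2e^{-\kappa|\ell|}\bar f,$$

$$g=\frac{e^{\kappa|\ell|}\bar f}{Z^+},\qquad m'=1+\frac{e^\delta}{J(\kappa^2-1/4)},\qquad\rho'=1-\frac1{m'}.$$

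For a law $\Lambda$ on $\mathbb R$, let $\Lambda^-$ be the mixture that gives weight $\rho'$ to $\Lambda$ and weight $1-\rho'$ to the point $*$.

**Lemma 2.** *Suppose that $Z^+<\infty$ and $(1-\epsilon)Z^+\le Z^-$.*

*(a) The conditional density $c_s$ of $X$ given $S=s$ does not depend on $i$, and $(1-\epsilon)c_s\le g$ for all $s$.*

*(b) There is a Markov kernel $Q$ from $\mathbb R\cup\{*\}$ to $\mathbb R$ such that $(\pi_i')^-Q=\pi_i$ for both $i=0$ and $i=1$.*

*(c) $\mathrm{TV}(\pi_0,\pi_1)\le e^\delta/(2\kappa)$. If $\kappa>3/2$, then $\chi^2(\pi_0\|\pi_1)\le2e^\delta/(\kappa^2-9/4)$.*

**Proof.** (a) The joint density of $(S,X)$ is $e^{(i-1/2)s}\bar\pi(s-\ell(x))\bar f(x)$. Hence $\pi_1'(s)=e^s\pi_0'(s)$, and

$$c_s=e^{\varphi(s)-\varphi(s-\ell)}\bar f\Big/\int e^{\varphi(s)-\varphi(s-\ell)}\bar f.$$

By (3), the numerator is at most $e^{\kappa|\ell|}\bar f$. Also $e^{\varphi(s)-\varphi(s-\ell)}\ge1+\varphi'(s)\ell-\kappa^2\ell^2/(2\delta)$, so the denominator is at least $Z^-$.

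(b) For a pair of laws $P=(P_0,P_1)$, put $G_P(x)=\sup_A\{P_1(A)-e^xP_0(A)\}$. We use Blackwell's theorem for dichotomies (Blackwell, 1953; Torgersen, 1991): on standard Borel spaces, one Markov kernel carries a pair $P$ to a pair $\tilde P$ if and only if $G_P\ge G_{\tilde P}$ on $\mathbb R$. We must therefore show that $\rho'G_{\pi'}(x)+(1-\rho')(1-e^x)_+\ge G_\pi(x)$, or equivalently

$$(m'-1)\{G_{\pi'}(x)-G_\pi(x)\}\ge G_\pi(x)-(1-e^x)_+.\tag{4}$$

For both $\pi$ and $\pi'$, the supremum is attained at $A=(x,\infty)$. The right side of (4) equals $\int_x^\infty(\pi_1-e^x\pi_0)$ for $x\ge0$, and $\int_{-\infty}^x(e^x\pi_0-\pi_1)$ for $x<0$. In both cases it equals

$$e^{x/2}\int_0^\infty2\sinh(u/2)\,\bar\pi(|x|+u)\,du\ \le\ \frac{e^\delta\,\pi_1(x)}{\kappa^2-1/4},$$

where we used $\bar\pi(|x|+u)\le e^{\delta-\kappa u}\bar\pi(x)$, which follows from (3).

For the left side, writing $\ell=\ell(y)$,

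$$G_{\pi'}(x)-G_\pi(x)=e^{x/2}\iint\big(1_{\{r+\ell>x\}}-1_{\{r>x\}}\big)\,2\sinh\Big(\frac{r+\ell-x}2\Big)\bar\pi(r)\bar f(y)\,dr\,dy.$$

The integrand vanishes unless $r$ lies between $x-\ell$ and $x$. On that interval the first two factors have the same sign, and their product is at least $|r+\ell-x|$. There also $\bar\pi(r)\ge e^{-\kappa|\ell|}\bar\pi(x)$. Integrating gives $G_{\pi'}(x)-G_\pi(x)\ge J\pi_1(x)$, and (4) follows from the definition of $m'$.

(c) For $|u|<\kappa$, we have $\int\cosh(ur)e^{-\kappa|r|}dr=2\kappa/(\kappa^2-u^2)$. With (3), this gives $\bar\pi(r)\le e^\delta(\kappa^2-1/4)e^{-\kappa|r|}/(2\kappa)$. Insert this bound into

$$\mathrm{TV}(\pi_0,\pi_1)=\int_0^\infty2\sinh(r/2)\,\bar\pi,\qquad\chi^2(\pi_0\|\pi_1)=\int\{\cosh(3r/2)-\cosh(r/2)\}\,\bar\pi.\qquad\square$$

**Lemma 3.** *Under the conditions of Lemma 2, put $\nu=(1-\rho/\rho')_+$ and $\chi_0^2=\chi^2(\pi_0\|\pi_1)$. There is an $(\epsilon,m)$-mechanism with the following properties for all $n$ and $k$.*

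*(a) If $m\ge m'$, then $\{Y_t\}$ is i.i.d. $g$ under either constant parameter, and $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\mathrm{TV}(\pi_0,\pi_1)$.*

*(b) If $\chi_0<\infty$, then $1+\chi^2(\mathbb P_1\|\mathbb P_0)\le(1+\chi_0^2)(1+m'\nu^2\chi_0^2)^n$.*

**Proof.** At time $t$ the mechanism first draws a number $R_t$, as follows.

- If $m\ge m'$, it makes an additional random erasure, so that the total erasure probability is $1/m'$, and then applies $Q$.
- If $m<m'$, it applies $Q$ to $S_t^-$, except that when $S_t^-=*$ it draws from $\pi_0$ instead with probability $m\nu\le1$.

In either case,

$$S_{t-1}\sim\Lambda\quad\Longrightarrow\quad R_t\sim(1-\nu)\Lambda^-Q+\nu\pi_0.\tag{5}$$

It then sets $S_t=R_t+\ell(X_t)$ and draws $W_t$ from $\{g-(1-\epsilon)c_{S_t}\}/\epsilon$, which is a density by Lemma 2(a).

Suppose that $X_t\sim f_i$, and that $R_t\sim\pi_i$ is independent of $(Y_s)_{s<t}$. Given $S_t$ and $(Y_s)_{s<t}$, the density of $Y_t$ is

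$$(1-\epsilon)c_{S_t}+\{g-(1-\epsilon)c_{S_t}\}=g.$$

So $Y_t\sim g$, $S_t\sim\pi_i'$ and $(Y_s)_{s<t}$ are mutually independent. If $i=0$ or $\nu=0$, then (5) and Lemma 2(b) show that $R_{t+1}\sim\pi_i$, independently of $(Y_s)_{s\le t}$. A run started from $\pi_i$ at time $-N$ agrees with the actual run from the next erasure on. Letting $N\to\infty$ proves these properties for the actual run. In particular, $\mathbb P_0=g^{\otimes n}$.

Under $H_1$, the vector $(Y_1,\dots,Y_k,R_{k+1})$ has law $g^{\otimes k}\otimes\pi_0$. When $\nu=0$, replacing $\pi_0$ by $\pi_1$ here would make the whole sample i.i.d. $g$. This proves (a).

For (b), let $\Xi_t$ be one plus the $\chi^2$-divergence of the $H_1$-law of $(Y_1,\dots,Y_{t-1},R_t)$ from $g^{\otimes(t-1)}\otimes\pi_1$. Then $\Xi_{k+1}=1+\chi_0^2$. Fix $t>k$. Let $L$ be the density of $(Y_1,\dots,Y_t)$ with respect to $g^{\otimes t}$, and let $\Lambda_y$ be the conditional law of $S_t$ given that this vector equals $y$. Step $t$ carries $g^{\otimes(t-1)}\otimes\pi_1$ to $g^{\otimes t}\otimes\pi_1'$, so the data processing inequality gives

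$$\int L^2(y)\{1+\chi^2(\Lambda_y\|\pi_1')\}\,g^{\otimes t}(dy)\le\Xi_t.\tag{6}$$

It also gives $\chi^2(\Lambda^-Q\|\pi_1)\le\chi^2(\Lambda^-\|(\pi_1')^-)=\rho'\chi^2(\Lambda\|\pi_1')$. By the triangle and Cauchy–Schwarz inequalities,

$$\chi^2\big((1-\nu)\Lambda^-Q+\nu\pi_0\,\big\|\,\pi_1\big)\le\Big\{\sqrt{\rho'\chi^2(\Lambda\|\pi_1')}+\nu\chi_0\Big\}^2\le\chi^2(\Lambda\|\pi_1')+m'\nu^2\chi_0^2.$$

Combining this with (5) and (6) yields $\Xi_{t+1}\le\Xi_t(1+m'\nu^2\chi_0^2)$. Finally, $1+\chi^2(\mathbb P_1\|\mathbb P_0)\le\Xi_{n+1}$. $\square$

**Proof of Theorem 1.** Take $\delta=\sqrt\epsilon$, and first consider any $\kappa$ with $1/2<\kappa\le\epsilon/(2D)$. Then $h\le2\kappa h\le C\epsilon$. Since $\bar f=e^{\ell/2}f_0$ and $|\ell|\le hB$, Lemma 1 and **A2** give, for small $\epsilon$,

$$Z^+\le1+2\kappa D+C\epsilon^2,\qquad Z^-\ge1-C\epsilon^{3/2},\qquad J=K\{1+O(\epsilon)\}.$$

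Now choose

$$\kappa=(1-C_1\sqrt\epsilon)\,\epsilon/(2D).$$

Provided that $\kappa>1/2$, we have $(1-\epsilon)Z^+\le1-C_1\epsilon^{3/2}+C\epsilon^2\le Z^-$ for a large enough constant $C_1$. So Lemmas 2 and 3 apply. Moreover, for some constant $C_2$,

$$m'\ge\frac1{J\kappa^2}\ge\frac c{\epsilon^2},\qquad\frac1{m'}\ge(1-C_2\sqrt\epsilon)\frac{K(4\kappa^2-1)}4.$$

Put $z=(1-C_1\sqrt\epsilon)^2(1-\Delta/D)^2$. By (1), $4\kappa^2=z\{1+4/(mK)\}$. Hence, whenever $\kappa>1/2$,

$$\frac m{m'}\ge(1-C_2\sqrt\epsilon)\,z\,\frac{4\kappa^2-1}{4\kappa^2-z}.\tag{7}$$

(i) For $C_0$ large and $\epsilon$ small, the hypothesis gives $z\ge1+2C_2\sqrt\epsilon$. Thus $4\kappa^2>z>1$, and (7) gives $m\ge m'$. Lemmas 3(a) and 2(c) yield the i.i.d. property and the bound $e^\delta/(2\kappa)\le(1+C_0\sqrt\epsilon)D/\epsilon$. This is less than one, because the hypothesis implies $(1+2C_0\sqrt\epsilon)D<\epsilon$.

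(ii) Here $\kappa\ge1.9$ for small $\epsilon$, so $\chi_0^2\le CD^2/\epsilon^2$. Also $z(4\kappa^2-1)/(4\kappa^2-z)\ge1-2(1-z)_+$. Therefore (7) gives

$$(1-m/m')_+\le C(\Delta_+/D+\sqrt\epsilon).\tag{8}$$

If $m\ge m'/2$, then $\nu\le C(1-m/m')_+/m'$. Hence $m'\nu^2\chi_0^2\le C(\Delta_++\sqrt\epsilon D)^2$, and Lemma 3(b) gives the claim. If $m<m'/2$, then (8) gives $D\le C(\Delta_++\sqrt\epsilon D)$. In this case take $W_t=X_t$, for which $1+\chi^2(\mathbb P_1\|\mathbb P_0)\le\{1+E_0(e^\ell-1)^2\}^n\le e^{CnD^2}$. $\square$

The next lemma bounds how strongly any mechanism can respond to the parameter. Let $T$ be geometric with $P(T>j)=\rho^j$. Put $D_j=\mathrm{TV}(f_0^{\otimes j},f_1^{\otimes j})$ and $\bar D=ED_T$.

**Lemma 4.** *Suppose that **A1**–**A3** hold. For every $(\epsilon,m)$-mechanism and bounded measurable $u$,*

$$\big|E_1[p_tu(W_t)]-E_0[p_tu(W_t)]\big|\le\epsilon\bar D\,(\sup u-\inf u),\qquad\bar D\le\Big(1+\frac4{mK}\Big)^{-1/2}+CD.$$

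**Proof.** Given all $p_s,b_s,U_s$, the value $W_t$ is a fixed function of the observations received since the last erasure. Their number is distributed as $T$ and is independent of $p_t$. This gives the first bound.

The second bound is trivial unless $h$ is small. We have $D_j=E_1\phi(\sum_{t=1}^j\ell(X_t))$, where $\phi(x)=(1-e^{-x})_+$ is 1-Lipschitz with values in $[0,1]$. We use the mean central limit theorem (Goldstein, 2010): a sum of i.i.d. variables with variance $\sigma^2$ and third absolute central moment $\mu_3$ is within 1-Wasserstein distance $\mu_3/\sigma^2$ of the normal law with the same mean and variance. Here $\mu_3/\sigma^2=O(h)$.

For $\xi\sim N(0,1)$, we also have

$$|\partial_sE\phi(x+s\xi)|=|E[\phi(x+s\xi)(\xi^2-1)]|/s\le1/s.$$

So replacing the variance $j\,\mathrm{Var}_1\ell$ by $2jK$ costs another $O(h)$, uniformly in $j$. Evaluating the normal expectation gives

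$$D_j\le\Psi(j)+Ch,\qquad\Psi(x)=P(\xi^2\le xK/2).$$

The function $\Psi$ is increasing and concave, with $\Psi(0)=0$ and $\Psi(1)\le Ch$. Let $\mathcal E$ be standard exponential and independent of $\xi$. Since $T$ is stochastically smaller than $1+m\mathcal E$, we get $\bar D\le E\Psi(m\mathcal E)+Ch$. Finally,

$$E\Psi(m\mathcal E)=E\,e^{-2\xi^2/(mK)}=\{1+4/(mK)\}^{-1/2}.\tag{9}$$

$\square$

**Proof of Theorem 2.** Fix $A$ and write $1_A(Y_t)=(1-p_t)1_A(X_t)+\zeta_t$, where $\zeta_t=p_t1_A(W_t)$. Let $\mathcal F_t$ be generated by all inputs up to time $t$. If an erasure occurs in $\{t+1,\dots,t+j\}$, then $\zeta_{t+j}$ depends only on inputs after $t$. Hence, under either hypothesis,

$$|E(\zeta_{t+j}\mid\mathcal F_t)-E\zeta_{t+j}|\le\epsilon\rho^j,\qquad j\ge1.$$

Since $E\zeta_t\le\epsilon$, it follows that $|\mathrm{Cov}(\zeta_t,\zeta_{t+j})|\le\epsilon^2\rho^j$ and $\mathrm{Var}\sum_{t=1}^n\zeta_t\le n(1+2\lambda)$.

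The centred sum of $\zeta_t$ up to time $j$ differs from the martingale $E[\sum_{t=1}^n(\zeta_t-E\zeta_t)\mid\mathcal F_j]$ by at most $\epsilon\min(m,n)\le\sqrt{n\lambda}$. Apply Doob's inequality to this martingale and to the independent terms $(1-p_t)1_A(X_t)$. This gives

$$\Big\|\max_{j\le n}\Big|\sum_{t=1}^j\{1_A(Y_t)-P(Y_t\in A)\}\Big|\Big\|_2\le\sqrt n\big(1+2\sqrt{1+2\lambda}+\sqrt\lambda\big)\le4.5\sqrt{n(1+\lambda)}.\tag{10}$$

Under $H_0$, therefore, $EV_n^2\le81|\mathcal A|(1+\lambda)$, which proves the size bound.

Under $H_1$, take a separating set $A$ and let $\mu_i=E_i1_A(Y_t)$. By Lemma 4,

$$\mu_1-\mu_0\ge(1-\epsilon)(1-\eta)D-\epsilon\bar D\ge\Delta-(\eta+C\epsilon)D.$$

We have $P(Y_t\in A)=\mu_0$ for $t\le k$, and the erasure argument gives $|P(Y_{k+j}\in A)-\mu_1|\le\epsilon\rho^j$. Evaluating the CUSUM at $k$ and using (10), we obtain

$$V_n\ge\sqrt n\,\tau(1-\tau)(\mu_1-\mu_0)-R,\qquad\|R\|_2\le10\sqrt{1+\lambda}.$$

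Chebyshev's inequality gives the power bound. The last assertion is in Lemma 1. $\square$

**Proof of Theorem 3.** Under $H_0$, $\sigma_t=v_t$, so the inputs of the mechanism are i.i.d. $N(0,1)$.

Under $H_1$, define $r_t=v_t^2$ for $t\le k$ and $r_t=\sum_j\beta_jr_{t-j}$ for $t>k$. By induction, $\sigma_t^2=e^hv_t^2+(1-e^h)r_t$, and $u_t:=r_t/v_t^2\in[0,1]$. Given the past, $X_t/v_t$ is thus centred normal with variance $e^h+(1-e^h)u_t$. This law is within total variation distance $C|h|u_t$ of $N(0,e^h)$. Coupling the inputs one at a time bounds the distance between the two experiments by $C|h|\sum_{t>k}Eu_t$.

Put $\bar u_t=\max_{0\le j<q}u_{t-j}$ and $\bar\beta=\sum_j\beta_j\beta_1^{1-j}$. Since $v_{s+1}^2\ge\beta_1v_s^2$, we have $\sum_j\beta_jv_{t+1-j}^2\le\bar\beta v_t^2$. Hence, for $t\ge k$,

$$u_{t+1}\le\bar u_t\,\frac{\sum_j\beta_jv_{t+1-j}^2}{v_{t+1}^2}\le\bar u_t\,\frac{\bar\beta}{\bar\beta+\alpha_1z_t^2}.$$

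So $\bar u_t$ is nonincreasing, and it shrinks by at least the factor $\bar\beta/(\bar\beta+\alpha_1)$ whenever $q$ consecutive values satisfy $|z_s|\ge1$. Given the past, $|z_s|\ge1$ has probability at least $\frac12P(\xi^2\ge e)$, because the observation is left unchanged with probability at least $1/2$. Therefore $E\bar u_{k+jq}\le(1-c)^j$ and $\sum_{t>k}Eu_t\le C$, with constants depending only on the GARCH coefficients.

The vectors $(Y_1,\dots,Y_n)$ and $(z_1,\dots,z_n)$ are related by the same bijection under both hypotheses. The final bound thus follows from (2). It is less than one for small $\epsilon$, because $|h|\le CD$ and $D/\epsilon<(1+2C_0\sqrt\epsilon)^{-1}$. $\square$

**Proof of Theorem 4.** Constants may now depend on $\alpha$. Under a constant parameter, the erasure argument shows that $\{Y_t\}$ is stationary and $\phi$-mixing with coefficients at most $\rho^j$. Centred partial sums of a bounded function of $Y_t$, divided by $\sqrt n$, therefore converge weakly to a multiple of Brownian motion (Billingsley, 1968, Theorem 20.1). If the long-run variance is zero, they converge uniformly to zero by the martingale argument used for (10).

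Under $H_1$, from the first erasure after $k$ on, $\{Y_t\}$ agrees with a stationary $\theta_1$-sequence that is independent of $(Y_t)_{t\le k}$. To obtain this sequence, replace the inputs up to time $k$ by independent ones generated under $\theta_1$. The limit theorems thus apply independently to the two segments.

Let $M_i(\theta)=E_ie^{-\alpha(Y_t-\theta)^2/2}$. In $C^2[-1,1]$, both functions are within $O(\epsilon+h)$ of $(1+\alpha)^{-1/2}e^{-\alpha\theta^2/\{2(1+\alpha)\}}$, whose second derivative is negative on $[-1,1]$. For small $\epsilon_1$, every convex combination of $M_0$ and $M_1$ is therefore strongly concave, with an interior maximizer of size $O(\epsilon+h)$. By the uniform law of large numbers, $\hat\theta$ converges to the maximizer of $M_0$ under $H_0$, and to the maximizer $\theta^*$ of $\tau M_0+(1-\tau)M_1$ under $H_1$.

Under $H_0$, the usual Taylor expansion of the estimating equation now gives

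$$T_n^\alpha\xrightarrow{d}\varsigma^2\sup_{0\le s\le1}|B^o(s)|^2.\tag{11}$$

Here $B^o$ is a Brownian bridge, and $\varsigma^2\ge0$ is the ratio of the long-run variance to the variance of $\psi(Y_t-\theta)$ at the maximizer of $M_0$. We shall also use

$$\sup|\psi|=(e\alpha)^{-1/2},\qquad E\psi(\mu+\xi)=\mu(1+\alpha)^{-3/2}e^{-\alpha\mu^2/\{2(1+\alpha)\}}.\tag{12}$$

(i) Let $S_t$ be the sum of the observations received since the last erasure, including $X_t$, and set $W_t=-w\,\mathrm{sign}(S_t)$. In this model $K=h^2/2$, $D_j=\Psi(j)$ and $E_1\mathrm{sign}(S_t)=\bar D$. Since $T$ is stochastically larger than $(m-1)\mathcal E$, the calculation (9) gives

$$\bar D\ge h\{h^2+8/(m-1)\}^{-1/2}\ge h/(2\gamma_\alpha\epsilon).$$

The last step uses $1/m\le\eta$, which the hypothesis implies for small $\epsilon_1$. By (12) and the intermediate value theorem, we can choose $w\in[0,\alpha^{-1/2}]$ so that

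$$E_1\psi(Y_t)=(1-\epsilon)E_1\psi(X_t)-\epsilon\psi(w)\bar D=0.$$

The process $\{Y_t\}$ under $\theta_0$ has the law of $\{-Y_t\}$ under $\theta_1$. Hence zero maximizes both $M_0$ and $M_1$. The two regimes also share the values of $E\psi'(Y_t)$ and $E\psi^2(Y_t)$ and the long-run variance of $\psi(Y_t)$. Under either hypothesis, $\hat\theta=O_P(n^{-1/2})$ and, uniformly in $s$,

$$\sum_{t=1}^{[ns]}\psi(Y_t-\hat\theta)=\sum_{t=1}^{[ns]}\psi(Y_t)-s\sum_{t=1}^n\psi(Y_t)+o_P(\sqrt n).$$

So (11) holds under $H_1$ with the same $\varsigma$. This limit has no atom in $(0,\infty)$, which proves (i).

(ii) Tightness under $H_0$ follows from (11). Let $\mu_i=E_i\psi(Y_t-\theta^*)$, so that $\tau\mu_0+(1-\tau)\mu_1=0$. By (12), Lemma 4 and the hypothesis,

$$\mu_1-\mu_0\ge\frac{h\{1-O(\epsilon+h)\}}{(1+\alpha)^{3/2}}-\frac{2\epsilon\bar D}{\sqrt{e\alpha}}\ge\frac h{(1+\alpha)^{3/2}}\Big\{1-\frac1{\sqrt{1+\eta}}-O(\epsilon+h)\Big\}>0.$$

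Thus $n^{-1}\sum_{t=1}^k\psi(Y_t-\hat\theta)\to\tau\mu_0\ne0$ in probability. The denominator of $T_n^\alpha$ is at most $n/(e\alpha)$, so $T_n^\alpha\to\infty$. $\square$

## References

Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. *Biometrika* **85**, 549–559.

Billingsley, P. (1968). *Convergence of Probability Measures*. Wiley.

Blackwell, D. (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics* **24**, 265–272.

Burke, P. J. (1956). The output of a queuing system. *Operations Research* **4**, 699–704.

Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Annals of Statistics* **46**, 1932–1960.

Fearnhead, P. and Rigaill, G. (2019). Changepoint detection in the presence of outliers. *Journal of the American Statistical Association* **114**, 169–183.

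Goldstein, L. (2010). Bounds on the constant in the mean central limit theorem. *Annals of Probability* **38**, 1672–1689.

Hampel, F. R. (1974). The influence curve and its role in robust estimation. *Journal of the American Statistical Association* **69**, 383–393.

Hellman, M. E. and Cover, T. M. (1970). Learning with finite memory. *Annals of Mathematical Statistics* **41**, 765–782.

Huber, P. J. (1965). A robust version of the probability ratio test. *Annals of Mathematical Statistics* **36**, 1753–1758.

Li, M. and Yu, Y. (2021). Adversarially robust change point detection. *Advances in Neural Information Processing Systems* **34**. arXiv:2105.10417.

Li, S., Khisti, A. and Mahajan, A. (2018). Information-theoretic privacy for smart metering systems with a rechargeable battery. *IEEE Transactions on Information Theory* **64**, 3679–3695.

Managoli, M. A. and Prabhakaran, V. M. (2026). Memory constrained adversarial hypothesis testing. arXiv:2605.12063.

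Martin, R. D. and Yohai, V. J. (1986). Influence functionals for time series. *Annals of Statistics* **14**, 781–818.

Song, J. and Kang, J. (2019). Test for parameter change in the presence of outliers: the density power divergence based approach. arXiv:1907.00004.

Tang, E. Y. N., Chen, Y., Li, M. and Yu, Y. (2026). Online change point detection under heavy-tailedness and contamination. arXiv:2606.09737.

Torgersen, E. (1991). *Comparison of Statistical Experiments*. Cambridge University Press.

Vallinayagam, S., Pensia, A. and Jog, V. (2026). On the sample complexity of robust binary hypothesis testing. arXiv:2605.24741.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics* **13**, 768–774.
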